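# Sharp Sample Size Limits for Predictive Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the sample sizes at which predictive correlation screening (PCS) retains the active variables of a Gaussian linear model. PCS is the first stage of the SPARCS procedure of Firouzi, Hero and Rajaratnam. It ranks $p$ variables by the minimum norm least squares solution computed from $n<p$ samples. Its published guarantees require only $n\gtrsim\log p$, under either a gap $\rho$ in the marginal correlations or a bound $\kappa$ on the condition number of the correlation matrix $\Omega$. We show that neither guarantee holds as stated, and we replace each by an exact threshold. Under the gap condition, the sample size is limited from above by $\theta^*(\rho)p/\|\Omega\|$. Under the condition number bound, once $\kappa$ passes an explicit critical value, it is limited from below by $\alpha^*p$. Above that limit a list of bounded length suffices, and below it every list of length $o(p)$ can fail. We compute both $\theta^*$ and $\alpha^*$. We also construct a design on which no spectral substitute for the pseudo-inverse succeeds at any sample size.

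**Index Terms:** variable screening, support recovery, minimum norm least squares, lower bounds, phase transitions, two-stage prediction.

## I. Introduction

When each measured variable has a price, it is natural to measure all $p$ variables on a few samples, keep $l$ of them, and spend the remaining budget on those. Firouzi, Hero and Rajaratnam [1] formalized this design under the name SPARCS. Its success depends on the first stage, since a variable discarded there never enters the predictor.

Two rules are offered in [1] for that stage. Sure independence screening (SIS) [2] ranks the variables by their sample correlation with the response. Predictive correlation screening (PCS) ranks them by the minimum norm least squares solution, and performs better in the experiments of [1]. Proposition 3 of [1] asserts that PCS retains the support whenever $n\gtrsim\log p$, under a correlation gap and an incoherence condition. Wang and Leng [3] studied the same statistic under the name HOLP. The main theorems of [3], and a related result in [4], assert that the gap can be dropped for well conditioned designs.

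We obtain the following results. First, an example with one active variable meets the assumptions of [1], yet PCS ranks that variable below almost all the others. Second, under a correlation gap $\rho$, we find the exact value of $n\|\Omega\|/p$ at which the guarantee for PCS ends. Third, without the gap, we find the exact ratio $n/p$ at which a guarantee begins. For condition number 4 and 100 coefficients of equal magnitude, this ratio is about $0.89$. This contradicts the screening guarantees of [3], [4]. Fourth, we give a singular but otherwise benign design on which every spectral screening rule fails.

These results can be compared with known failures of marginal screening caused by cancellation [5], [6]. The pseudo-inverse is meant to undo such cancellation. We determine how much of it can be undone with $n$ samples, and how much new cancellation can be created.

Our analysis starts from the principle that minimum norm interpolation acts like population ridge regression. This principle is known [7]–[10]. We prove the coordinatewise form that we need with the convex Gaussian min-max theorem [11], which was applied to interpolators in [10], [12]. The thresholds then come from extremal problems in the spirit of the Kantorovich and Wielandt inequalities [13], here restricted to correlation matrices. The use of rotation invariance in the fourth result follows an idea of Ng [14]. To our knowledge, the thresholds and the designs attaining them are new.

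Section II defines the screening rules. Section III states the results, and Section IV evaluates the thresholds. All proofs are in the Appendix.

## II. Predictive correlation screening for sparse regression

### A. Model

We observe $n$ independent copies of $(\mathbf X,Y)$, where
$$Y=a^T\mathbf X+N .$$
The vector $\mathbf X\in\mathbb R^p$ is Gaussian with unit variances and correlation matrix $\Omega$. The noise $N\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$. The support of $a$ is $\pi_0$, and its $k$ elements are the active variables.

Put $m=n-1$. We center the data and express them in a fixed orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. This gives an $m\times p$ matrix $\mathbb X$ and an $m$-vector $\mathbb Y$, whose rows are independent centered copies of $(\mathbf X,Y)$.

### B. Screening stage

Let $\mathbf S^x$ and $\mathbf S^{xy}$ be the sample covariance and cross-covariance. When $\operatorname{rank}\Omega>m$, the PCS scores $B=(\mathbf S^x)^\dagger\mathbf S^{xy}$ are almost surely
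$$B=\mathbb X^T\xi,\qquad \xi=K^{-1}\mathbb Y,\qquad K=\mathbb X\mathbb X^T .\tag{1}$$
The selected set $S$ consists of the $l$ indices with the largest $|B_j|$. Ties are broken uniformly at random.

*Ridge screening* uses $K=\mathbb X\mathbb X^T+\gamma I$ in (1), with a deterministic $\gamma\ge0$. We take $\gamma=0$ unless stated otherwise.

More generally, a *spectral rule* uses the scores $\mathbb X^T\xi$, where $\xi$ is any measurable function of $(\mathbb X\mathbb X^T,\mathbb Y)$. This class includes $f(\mathbf S^x)\mathbf S^{xy}$ for every function $f$, as well as partial least squares.

## III. Asymptotic analysis

### A. Notations and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Limits are taken as $p\to\infty$, and the model may depend on $p$. Let $\rho_{yj}=\operatorname{Cor}(Y,X_j)$, and let $\mathbb U$ be $\mathbb X$ with its columns scaled to unit norm.

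Nonsingular Gaussian designs satisfy Assumption 1 of [1]. Its Assumptions 2 and 3 are the following.

**(G)** The gap $\rho_{\min}=\min_{i\in\pi_0,\,j\notin\pi_0}(|\rho_{yi}|-|\rho_{yj}|)$ is bounded below by a positive constant.

**(I)** The entries of $\frac mp\mathbb U\mathbb U^T-I_m$ tend to zero.

When $\operatorname{rank}\Omega>m$, define $\lambda>0$, $\beta^\lambda$ and $L$ by
$$\operatorname{tr}\big[\Omega(\Omega+\lambda I)^{-1}\big]+\frac\gamma\lambda=m,\qquad \beta^\lambda=(\Omega+\lambda I)^{-1}\Omega a,\qquad L=1+\frac{\|\Omega\|}{\lambda}.\tag{2}$$

### B. High dimensional analysis for screening

The following lemma says that PCS estimates the population ridge vector $\beta^\lambda$, which may be far from $a$.

**Lemma 1.** *There are absolute constants $C,c>0$ such that, if $\operatorname{rank}\Omega>m$, then for all $\gamma\ge0$, all $j$ and all $0<\eta\le1$,*
$$\mathbb P\Big(\lambda|B_j-\beta^\lambda_j|>\eta\sqrt{\operatorname{Var}Y}\Big)\le C\exp(-cm\eta^2/L^4).$$

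*Proof:* See Appendix. □

A variable that is represented in a large eigenvalue of $\Omega$ is shrunk more than the others. The next example shows that (G) and (I) do not prevent this.

**Proposition 1.** *Fix $r\in(0,1)$ and $\sigma>0$. Let $n\to\infty$ with $n\le\sqrt p$, and put $d=\lceil p/n^{1/4}\rceil$. With $X_1,Z_2,\dots,Z_p$ independent standard normal variables, let*
$$X_j=rX_1+\sqrt{1-r^2}\,Z_j\quad(2\le j\le d+1),\qquad X_j=Z_j\quad(j>d+1),\qquad Y=X_1+N .$$
*Then $\rho_{\min}=(1-r)/\sqrt{1+\sigma^2}$, and (I) holds in probability, uniformly over the entries. Nevertheless, for every fixed $\epsilon>0$ and $l\le(1-\epsilon)p$, PCS has $\mathbb P(\pi_0\subseteq S)\to0$.*

*Proof:* See Appendix. □

This design is block-sparse of degree $o(p)$, as in Lemma 1 of [1], and its gap can be arbitrarily close to one. Condition (I) holds almost surely along a subsequence. With $n=\lceil\log^2p\rceil$, the sample variances also concentrate as required in [1]. Hence Proposition 3 of [1] is false as stated. Its proof sketch treats a matrix with entries $o(1)$ as negligible in a matrix inverse, which is valid for fixed $n$ but not for growing $n$.

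### C. High dimensional analysis for support recovery with a correlation gap

We now give the sharp replacement for (I). For $\rho\in(0,1)$, define
$$\psi=\tfrac12\arcsin\rho,\qquad \theta^*(\rho)=\frac{2\sin\psi}{1+\sin\psi}.\tag{3}$$

**Proposition 2.** *Fix $\rho\in(0,1)$ and $\theta>0$.*

*(a) If $\theta<\theta^*(\rho)$, there is a constant $C(\rho,\theta)$ with the following property. Whenever $\rho_{\min}\ge\rho$ and*
$$C(\rho,\theta)\log p\le n-1\le\theta p/\|\Omega\|,$$
*PCS satisfies $\mathbb P(\pi_0\subseteq S)\ge1-1/p$ for every $l\ge k$.*

*(b) Suppose $\theta>\theta^*(\rho)$. Fix $l\ge k\ge2$, and let $n\to\infty$ with $n/p\to0$. There are models with nonsingular $\Omega$, $k$ active variables, $\rho_{\min}\ge\rho$ and $n-1\le\theta p/\|\Omega\|$, for which PCS has $\mathbb P(\pi_0\subseteq S)\to0$.*

*Proof:* See Appendix. □

For small gaps, $\theta^*(\rho)\sim\rho$. The guarantee for PCS thus holds in a window of sample sizes, and is lost when the first stage is too large. SIS has no such upper limit under (G).

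### D. High dimensional analysis for support recovery without a correlation gap

Fix $k\ge4$, $0<b\le k^{-1/2}$, $\kappa>1$ and $\sigma\ge0$. Let $\mathcal M$ be the class of models in which

- $\Omega$ has condition number at most $\kappa$, and
- $a$ is a unit vector with $k$ nonzero entries, each of magnitude at least $b$.

Put $\tau=b/\sqrt{1-b^2}$ and define
$$\omega^*=\frac1{\kappa\tau}\max_{1\le s\le\kappa}\Big\{s\sqrt{(s-1)(\kappa-s)}-\tau s^2\Big\},\qquad \alpha^*=\frac{\max(\omega^*,0)}{1+\max(\omega^*,0)}.\tag{4}$$
The maximum of $\sqrt{(s-1)(\kappa-s)}/s$ is $(\kappa-1)/(2\sqrt\kappa)$. Therefore $\omega^*$ has the sign of $\kappa-\kappa_c$, where
$$\kappa_c=\frac{1+b}{1-b}.$$

**Proposition 3.** *Let $n\to\infty$ and $n/p\to\alpha\in[0,1)$.*

*(a) Suppose that $\alpha>\alpha^*$, or that $\kappa<\kappa_c$ and $n/\log p\to\infty$. There is a constant $l_0$ such that, for all large $p$, all $l\ge l_0$ and all models in $\mathcal M$, PCS satisfies $\mathbb P(\pi_0\subseteq S)\ge1-1/p$.*

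*(b) Suppose that $\alpha<\alpha^*$. There are models in $\mathcal M$ for which PCS has $\mathbb P(\pi_0\subseteq S)\to0$ for every $l=o(p)$. In these models the inactive variables are independent of one another and of the active variables. The same statement holds for ridge screening with any given sequence of penalties.*

*Proof:* See Appendix. □

The worst-case sample size of PCS therefore jumps from essentially logarithmic to linear in $p$ as $\kappa$ crosses $\kappa_c$. For every fixed $\kappa>1$, we have $\alpha^*\to1$ as $b\to0$. By comparison, a thresholded LASSO recovers the support throughout $\mathcal M$ from $O(\log p)$ samples [15], [16].

In the cost model of [1], the first stage costs $np$. A PCS stage that is reliable on $\mathcal M$ with $l=o(p)$ thus costs at least $(\alpha^*-o(1))p^2$. If an active variable is lost, every linear predictor on $S$ has excess mean squared error at least $b^2/\kappa$, however large the second stage is.

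Proposition 3 can also be compared with [3], [4]. The guarantees stated there cover Gaussian designs with bounded condition number, fixed sparsity, coefficients bounded away from zero, and $p=n^2$. Part (b) with $\alpha=0$ is a counterexample. Those analyses treat the off-diagonal entries of $\mathbb X^T(\mathbb X\mathbb X^T)^{-1}\mathbb X$ as negligible relative to the diagonal. But for such designs, Lemma 1 with $a=e_i$ and $\sigma=0$ shows that $\lambda$ times the $(j,i)$ entry is $\Omega_{ji}+o_P(1)$.

Finally, one may ask whether another function of $\mathbf S^x$ would make (G) unnecessary whenever the LASSO succeeds. It would not.

**Proposition 4.** *For even $p$ there is a correlation matrix of rank $p/2$ with the following properties. One pair of variables $X_1,X_{i}$ has correlation $1/2$, and all other correlations are $O(p^{-1/2})$. If $Y=X_{i}-X_1/2+N$ and $l=o(p)$, then $\mathbb P(\pi_0\subseteq S)\to0$, uniformly over all $n\geq2$, all $\sigma\ge0$ and all spectral rules.*

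*Proof:* See Appendix. □

This design satisfies $u^T\Omega u\ge\frac12|u|^2-O(p^{-1/2})\|u\|_1^2$, so the LASSO guarantees of [15], [16] apply to it.

## IV. Numerical comparisons

The values in this section are evaluations of (3) and (4); no simulation is involved. For $\rho=0.1,\ 0.5,\ 0.9$, the threshold $\theta^*(\rho)$ is $0.095,\ 0.411,\ 0.694$. The table gives $\alpha^*$ for coefficients of equal magnitude, that is, for $b=k^{-1/2}$.

| $k$ | $\kappa_c$ | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ |
|---|---|---|---|---|
| 4 | 3 | 0 | 0.186 | 0.583 |
| 16 | 5/3 | 0.259 | 0.675 | 0.872 |
| 100 | 11/9 | 0.725 | 0.893 | 0.961 |

These are worst-case values. They are compatible with the good average performance of PCS on the designs simulated in [1].

## V. Conclusion

We have determined how far the support recovery guarantee for PCS can be extended. The incoherence condition must be replaced by a spectral one, and the sharp bound on $n\|\Omega\|/p$ is $\theta^*(\rho)$. The correlation gap can be exchanged for a condition number bound $\kappa>\kappa_c$ only at the price of $\alpha^*p$ full dimensional samples. We have not treated the boundary cases $\theta=\theta^*$ and $\alpha=\alpha^*$, or variants of PCS that renormalize the columns or the scores.

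## VI. Appendix

### A. Lemma 1 and a geometric representation

Choose vectors $v_1,\dots,v_p,y$ in a Euclidean space whose Gram matrix is the covariance matrix of $(\mathbf X,Y)$. Let $V=[v_1,\dots,v_p]$. We may write $\mathbb X=GV$ and $\mathbb Y=Gy$, where $G$ has $m$ rows and independent standard normal entries.

The matrix $A=VV^T=\sum_jv_jv_j^T$ has the same nonzero eigenvalues as $\Omega$. With $T=\lambda(A+\lambda I)^{-1}$,
$$K=GAG^T+\gamma I,\qquad B_j=v_j^TG^TK^{-1}Gy,\qquad \lambda\beta_j^\lambda=v_j^TTy.\tag{5}$$

We use the following case of the convex Gaussian min-max theorem [11], in which the inner maximum is over the unit ball. Let $\mathcal C$ be compact and convex, and let $g$ and $h\in\mathbb R^m$ be independent standard normal vectors. Put
$$\Phi=\min_{z\in\mathcal C}|Gz|,\qquad \Phi'=\min_{z\in\mathcal C}\big(|h||z|-g^Tz\big)_+ .$$
Then $\mathbb P(\Phi<t)\le2\mathbb P(\Phi'\le t)$ and $\mathbb P(\Phi>t)\le2\mathbb P(\Phi'\ge t)$ for all $t$. Letting $t\downarrow0$ gives
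$$\mathbb P(\Phi=0)\le2\mathbb P(\Phi'=0),\qquad \mathbb P(\Phi>0)\le2\mathbb P(\Phi'>0).\tag{6}$$

*Proof of Lemma 1:* First let $\gamma=0$, and allow $A$ to be any positive semidefinite matrix of rank greater than $m$. By (5) and polarization, it suffices to bound $|\lambda u^TG^TK^{-1}Gu-u^TTu|$ for a fixed unit vector $u$.

Rescale $A$ so that $\lambda=1$. Put $q=u^TTu\le1$ and $M=I-T$. Then $\operatorname{tr}M=m$ and $0\preceq M\preceq(1-1/L)I$. Writing $z=u-A^{1/2}x$, define
$$Q=u^TG^TK^{-1}Gu=\min\{|x|^2:Gz=0\},\qquad Q'=\inf\{|x|^2:g^Tz\ge|h||z|\}.$$
For $t\ge0$, apply (6) to $\mathcal C=\{u-A^{1/2}x:|x|^2\le t\}$. This gives
$$\mathbb P(Q\le t)\le2\mathbb P(Q'\le t),\qquad \mathbb P(Q>t)\le2\mathbb P(Q'>t).\tag{7}$$

The function $|x|^2+|z|^2$ has minimum $q$, attained at $x_0=A^{1/2}Tu$. In terms of $\zeta=(I+A)^{1/2}(x_0-x)$,
$$z=Tu+M^{1/2}\zeta,\qquad |x|^2=q+|\zeta|^2-|z|^2.\tag{8}$$
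Let $\epsilon=\eta/(144L^2)$, and consider the event
$$\mathcal E=\Big\{|g^TTu|\le\epsilon|h|,\quad \big||M^{1/2}g|-|h|\big|\le\epsilon|h|\Big\}.$$
Both $|h|^2$ and $g^TMg$ are sums of independent $\chi_1^2$ variables with weights in $[0,1]$ that add up to $m$. Also $|Tu|\le1$. Bernstein's inequality and the Gaussian tail bound give $\mathbb P(\mathcal E^c)\le Ce^{-cm\epsilon^2}$. We now bound $Q'$ on $\mathcal E$.

*Lower bound.* Let $x$ be feasible for $Q'$ with $|x|^2\le q$. Since $|x_0|\le1$, we have $|\zeta|\le2\sqrt L$. Feasibility and (8) give $|z|\le\epsilon+(1+\epsilon)|\zeta|$. Hence
$$|z|^2-|\zeta|^2\le3\epsilon(1+|\zeta|)^2\le27L\epsilon .$$
By (8), $Q'\ge q-27L\epsilon>q-\eta$.

*Upper bound.* Take $\zeta=tM^{1/2}g/|M^{1/2}g|$ with $t\ge0$. Then $g^Tz\ge|h|\big((1-\epsilon)t-\epsilon\big)$, so $x$ is feasible whenever
$$|z|\le(1-\epsilon)t-\epsilon.\tag{9}$$
This inequality fails at $t=0$. It holds at $t=8L$, because $|z|\le1+(1-\frac1{2L})t$ and $\epsilon\le\frac1{4L}$. So (9) is an equality at some $t\le8L$. At that point (8) gives
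$$Q'\le q+2t\epsilon(1+t)\le q+144L^2\epsilon=q+\eta .$$

By (7), $\mathbb P(|Q-q|>\eta)\le4\mathbb P(\mathcal E^c)$. This proves the case $\gamma=0$.

For $\gamma>0$, replace $A$ by $A\oplus(\gamma/J)I_J$ and let $J\to\infty$. The added part of $GAG^T$ tends to $\gamma I$ almost surely, and the added part of the trace in (2) tends to $\gamma/\lambda$. The bound passes to the limit by Fatou's lemma. □

### B. Notations and preliminaries

Call a variable *isolated* if it is inactive and independent of all the other predictors. We use the standard fact that the singular values of an $m\times p'$ standard Gaussian matrix, $m\le p'$, lie within $\sqrt m+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-t^2/2}$ [17].

**Lemma 2.** *Suppose that $\limsup m/p<1$ and that $p-o(p)$ variables are isolated. For PCS or ridge screening, $\mathbb P(1\in S)\to0$ in each of the following cases:*

1. *$B_1=O_P(|\xi|)$ and $l=o(p)$;*
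2. *$B_1=o_P(|\xi|)$ and $l\le(1-\epsilon)p$ for a fixed $\epsilon>0$.*

*Proof:* Let $\mathbb X_0$ contain the $p'$ isolated columns. Multiplying $\mathbb X_0$ on the right by an orthogonal matrix preserves the law of the data and leaves $\xi$ unchanged. So the score vector $\mathbb X_0^T\xi$ has a uniformly distributed direction. For some $c>0$, its norm is at least $c\sqrt{p'}|\xi|$ with probability tending to one.

Represent the direction as a normalized Gaussian vector. By the law of large numbers, for each fixed $t>0$, the fraction of all variables with $|B_j|>t|\xi|$ is at least $\mathbb P(|\mathcal N(0,1)|>t/c)-o_P(1)$. Take $t$ large in case 1 and small in case 2. □

For Proposition 3, put $f(x)=\lambda x/(\lambda+x)$, so that $\lambda\beta^\lambda=f(\Omega)a$. Let $\vartheta_j$ be the angle between $e_j$ and $f(\Omega)e_j$. Let $W$ be a random variable whose law is the spectral measure of $\Omega$ at $e_j$. Then
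$$\mathbb EW=\Omega_{jj}=1,\qquad \tan\vartheta_j=\frac{\sqrt{\operatorname{Var}f(W)}}{\mathbb Ef(W)}.\tag{10}$$

Suppose that $W'$ takes only the values $s_0$ and $\kappa s_0$, and has mean $ss_0$. Put $\lambda'=\lambda/s_0$. Up to the common factor $\lambda/[(1+\lambda')(\kappa+\lambda')]$, the variable $f(W')$ has mean $\kappa+\lambda's$ and standard deviation $\lambda'\sqrt{(s-1)(\kappa-s)}$. Therefore
$$\frac{\sqrt{\operatorname{Var}f(W')}}{\mathbb Ef(W')}=\frac{s\sqrt{(s-1)(\kappa-s)}}{s^2+\kappa\,\mathbb EW'/\lambda}.\tag{11}$$

### C. Proofs of propositions

*Proof of Proposition 1:* The value of $\rho_{\min}$ is immediate. Each column of $\mathbb U$ is uniform on the sphere, so $mU_{sj}U_{tj}$ has mean $\delta_{st}$ and bounded subexponential norm. By Bernstein's inequality and a union bound, the isolated columns contribute $\delta_{st}+o_P(1)$ to $\frac mp\mathbb U\mathbb U^T$, uniformly in $s,t$. By the triangle inequality for the subexponential norm, the other columns contribute $O_P(\frac dp\log m)=o_P(1)$, also uniformly. This proves (I).

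Write $\mathbb X=\mathbb X_1u^T+\mathbb ZD$. Here $\mathbb X_1$ is the first column, $u=(1,r,\dots,r,0,\dots,0)^T$, $D$ is diagonal with entries in $[0,1]$, and $\mathbb Z$ is an independent standard Gaussian matrix. With $\mathbb N$ the noise vector, the equation $\mathbb XB=\mathbb Y$ reads
$$(u^TB)\,\mathbb X_1+\mathbb ZDB=\mathbb X_1+\mathbb N.\tag{12}$$

The isolated columns give $K\succeq cpI$ with probability tending to one. Hence $|B|^2=\mathbb Y^TK^{-1}\mathbb Y=O_P(m/p)$. Since $\|\mathbb Z\|=O_P(\sqrt p)$, equation (12) gives $u^TB=O_P(1)$.

Next, project (12) onto $\mathbb X_1^\perp$. The projected noise has norm $(\sigma+o_P(1))\sqrt m$, so $|B|^2\ge cm/p$ with probability tending to one. As $|B|^2=\xi^T\mathbb Y$, it follows that $|\xi|\ge c'\sqrt m/p$ with probability tending to one.

Finally, $B_1=\mathbb X_1^T\xi$ and $B=B_1u+D\mathbb Z^T\xi$. Thus
$$|u|^2B_1=u^TB-(\mathbb ZDu)^T\xi .$$
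Since $|u|^2\ge r^2d$ and $|\mathbb ZDu|=O_P(\sqrt{md})$,
$$\frac{|B_1|}{|\xi|}=O_P\Big(\frac p{d\sqrt m}+\sqrt{\frac md}\Big)=o_P(1).$$
Case 2 of Lemma 2 completes the proof. □

*Proof of Proposition 2(a):* Normalize $|y|=1$, so that $\rho_{yj}=v_j^Ty$. We have $\operatorname{rank}\Omega\ge p/\|\Omega\|>m$. Equation (2) gives
$$\lambda+\|\Omega\|\ge p/m\ge\|\Omega\|/\theta.\tag{13}$$
Hence $(1-\theta)I\preceq T\preceq I$ and $L\le1/(1-\theta)$. In particular, $|Ty-(1-\theta/2)y|\le\theta/2$. The angle between $y$ and $u=Ty/|Ty|$ is therefore at most
$$\phi=\arcsin\frac\theta{2-\theta}<\psi .$$

Let $i$ be active and $j$ inactive. Convexity of $\arcsin$ on $[0,1]$ gives
$$\arcsin|v_i^Ty|-\arcsin|v_j^Ty|\ge\arcsin\rho=2\psi .$$
For a unit vector $v$, the quantity $\arcsin|v^Ty|$ is the angular distance from $y$ to $v^\perp$. It changes by at most $\phi$ when $y$ is replaced by $u$. So the corresponding difference at $u$ is at least $2(\psi-\phi)$. Since $|Ty|\ge1-\theta$, (5) yields
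$$\lambda|\beta_i^\lambda|-\lambda|\beta_j^\lambda|\ge(1-\theta)\big(1-\cos(2\psi-2\phi)\big)>0 .$$
Apply Lemma 1 with $\eta$ equal to one third of this margin, and take a union bound over the $p$ coordinates. □

*Proof of Proposition 2(b):* Choose $\phi\in(\psi,\pi/4)$ so close to $\psi$ that $\theta'=2\sin\phi/(1+\sin\phi)$ is less than $\theta$.

In a plane with orthonormal basis $u_1,u_2$, let $T_0=\operatorname{diag}(1-\theta',1)$. Let $y$ be the unit vector along $u_1+\sqrt{1-\theta'}\,u_2$. The angle between $y$ and $T_0y$ has sine $\theta'/(2-\theta')=\sin\phi$. So there is a unit vector $e\perp y$ in the plane with
$$T_0y=|T_0y|\,(y\cos\phi+e\sin\phi).$$

Put $\chi=\psi+\phi$, $\Lambda=\lfloor\theta'p/m\rfloor$ and $d=2\lceil\Lambda\sqrt m\rceil$. Then $\Lambda\to\infty$, $\Lambda/d\to0$ and $d=o(p)$. Define the unit vectors $v_j$ in four groups.

1. The active vectors are $v_1=y\sin\chi-e\cos\chi$ and $v_2=\dots=v_k=y\sin\chi+e\cos\chi$. The vector $y$ is a combination of these with all coefficients positive, which defines $a$.
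2. There are $l$ inactive vectors equal to $e$.
3. There are $d$ inactive vectors $\sqrt{\Lambda/d}\,u_1\pm\sqrt{1-\Lambda/d}\,z_i$, $1\le i\le d/2$, where the $z_i$ are new orthonormal directions.
4. The remaining vectors form sets of $\Lambda$ copies of further orthonormal directions. One set may be smaller.

The active correlations equal $\sin\chi>\rho$, and the inactive ones tend to zero uniformly. The plane is invariant under $A$, and on it $A=\Lambda u_1u_1^T+O(1)$. Also $\|\Omega\|\le\Lambda+k+l$. Hence $\rho_{\min}>\rho$ and $m\|\Omega\|\le\theta p$ for large $p$.

The first inequality of (13) gives $\lambda\ge(1-\theta'-o(1))p/m$, so $L$ is bounded. All but $o(p)$ of the trace of $A$ lies at the eigenvalue $\Lambda$. Thus (2) becomes
$$m=\frac{(1-o(1))p}{\lambda+\Lambda}+o(m).$$
It follows that $\Lambda/(\lambda+\Lambda)\to\theta'$, and that $T\to T_0$ on the plane.

By Lemma 1, $\lambda B_1\to|T_0y|\sin\psi$ in probability, while $\lambda B_j\to|T_0y|\sin\phi$ for each variable of group 2. With probability tending to one, these $l$ variables all rank strictly above $X_1$.

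To make $\Omega$ nonsingular, replace each $X_j$ by $\sqrt{1-\delta}\,X_j+\sqrt\delta\,Z_j$ with independent standard normal $Z_j$. Keep $a$, and take $\sigma^2=\delta$. This does not increase $\|\Omega\|$. For fixed $n$ and $p$, as $\delta\to0$, the correlations converge and $B$ converges almost surely. A sufficiently small $\delta=\delta_p>0$ therefore preserves all the conclusions. □

*Proof of Proposition 3(a):* Put $\omega_p=m/(p-m)$ and $\omega=\alpha/(1-\alpha)$. Under either hypothesis, $\omega_p\to\omega>\omega^*$.

The eigenvalues of $\Omega$ have mean one and lie in $[1/\kappa,\kappa]$. By (2) and Jensen's inequality,
$$\frac1{1+\kappa\lambda}\le\frac mp\le\frac1{1+\lambda}.$$
Thus $\omega_p\le1/\lambda\le\kappa\omega_p$, and $L$ is bounded uniformly on $\mathcal M$.

Let $[s_0,\kappa s_0]$ contain the spectrum, and let $W$ be as in (10). Choose $W'$ supported on the two endpoints, with $\mathbb Ef(W')=\mathbb Ef(W)$. A convex function lies below its chord, so every convex function has at least as large a mean at $f(W')$ as at $f(W)$. Applying this to the square and to $f^{-1}$ gives
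$$\operatorname{Var}f(W')\ge\operatorname{Var}f(W),\qquad \mathbb EW'\ge1 .$$
By (10) and (11),
$$\tan\vartheta_j\le\max_{1\le s\le\kappa}\frac{s\sqrt{(s-1)(\kappa-s)}}{s^2+\kappa\omega_p}.$$
Since $\omega>\omega^*$, the right side tends to a limit smaller than $\tau$. So there is a constant $\Delta>0$ such that $\vartheta_j\le\arcsin b-\Delta$ for all $j$ and all large $p$.

If $j$ is active, one of $\pm a$ makes an angle at most $\arccos b$ with $e_j$. It therefore makes an angle at most $\pi/2-\Delta$ with $f(\Omega)e_j$. Hence, for a constant $c_0>0$,
$$\lambda|\beta_j^\lambda|=|a^Tf(\Omega)e_j|\ge\frac{\sin\Delta}{\kappa L}\ge c_0 .$$
On the other hand, $|f(\Omega)a|\le\kappa$. So at most $l_0=\lceil4\kappa^2/c_0^2\rceil$ coordinates of $\lambda\beta^\lambda$ exceed $c_0/2$ in magnitude.

We have $\operatorname{Var}Y\le\kappa+\sigma^2$ and $m/\log p\to\infty$. Lemma 1 then gives $\max_j\lambda|B_j-\beta_j^\lambda|<c_0/4$ with probability at least $1-1/p$, for large $p$. On this event every active variable is among the top $l_0$. □

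*Proof of Proposition 3(b):* We treat any $\gamma\ge0$. Here $\omega^*>\omega=\alpha/(1-\alpha)\ge0$. We construct a model with $\beta_1^\lambda=0$ and $a_1=b$.

*Step 1: the maximizer.* The maximum in (4) is positive, so it is attained at an interior point $s^*=1+w(\kappa-1)$. Put $R=\sqrt{(s^*-1)(\kappa-s^*)}/s^*$. Positivity gives $R>\tau$, and stationarity gives
$$R+\frac{1-2w}{2\sqrt{w(1-w)}}=2\tau .$$
The second term is thus less than $\tau$, which means that $1-2w<b\le1/2$. Also $R<\sqrt{(1-w)/w}$, because $s^*>w(\kappa-1)$. Substituting this bound shows that $3-4w>0$. Hence $1/4<w<3/4$. Since $k\ge4$, the number $w'=(kw-1)/(k-2)$ lies in $[0,1]$.

*Step 2: a family of correlation matrices.* Let $e=(0,1,\dots,1)^T/\sqrt{k-1}\in\mathbb R^k$. For $x\in[1,\kappa]$, put $s=1+w(x-1)$. Define a symmetric $k\times k$ matrix $\Omega_x$ by giving it

- eigenvalue $x/s$ on $\sqrt w\,e_1+\sqrt{1-w}\,e$,
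- eigenvalue $1/s$ on $\sqrt{1-w}\,e_1-\sqrt w\,e$,
- eigenvalue $(1+w'(x-1))/s$ on the orthogonal complement of these two vectors.

Its $(1,1)$ entry is one and its trace is $k$. It is invariant under permutations of the coordinates $2,\dots,k$, so every diagonal entry is one. Thus $\Omega=\Omega_x\oplus I_{p-k}$ is a correlation matrix with condition number $x$.

*Step 3: exact cancellation.* The solution $\lambda$ of (2) is continuous in $x$. Moreover, (2) gives $(p-k)/(1+\lambda)\le m$ and $\gamma/\lambda\le m$. Hence, uniformly in $x$,
$$1/\lambda\le\omega+o(1),\qquad \lambda\ge c(p+\gamma)/m.\tag{14}$$
The spectral measure at $e_1$ is supported on $\{1/s,x/s\}$. By (10) and (11),
$$\tan\vartheta_1=\frac{s\sqrt{(s-1)(x-s)}}{s^2+x/\lambda}.$$
This is zero at $x=1$. At $x=\kappa$ we have $s=s^*$, and it exceeds $\tau$ exactly when $1/\lambda<\omega^*$. By (14), this is the case for large $p$.

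Choose $x$ with $\tan\vartheta_1=\tau$. Since $f$ is increasing, $f(\Omega)e_1$ is then a positive multiple of $e_1+\tau e$. Take
$$a=b\,e_1-\sqrt{1-b^2}\,e ,$$
padded with zeros. Its nonzero entries have magnitude at least $b$, because $kb^2\le1$. So the model belongs to $\mathcal M$, and $\lambda\beta_1^\lambda=a^Tf(\Omega)e_1=0$.

*Step 4: the rank of $X_1$.* By (14), $L$ is bounded. Lemma 1 gives
$$B_1=O_P\Big(\frac1{\lambda\sqrt m}\Big)=O_P\Big(\frac{\sqrt m}{p+\gamma}\Big).$$
Since $\operatorname{Var}Y\ge1/\kappa$ and $\|\Omega\|\le\kappa$, with probability tending to one,
$$|\xi|\ge\frac{|\mathbb Y|}{\|K\|}\ge\frac{c\sqrt m}{p+\gamma}.$$
Hence $B_1=O_P(|\xi|)$, and case 1 of Lemma 2 applies. □

*Proof of Proposition 4:* Put $d=p/2$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Let $h_1',\dots,h_d'$ be the discrete cosine basis, whose entries have magnitude at most $\sqrt{2/d}$. Apply to this second basis a rotation of the plane spanned by $e_1$ and $h_1'$, to obtain an orthonormal basis $h_1,\dots,h_d$ with $e_1^Th_1=1/2$. For $j\ge2$, both $e_j$ and $h_j'$ have projection $O(d^{-1/2})$ on that plane. Thus all other inner products between the two bases remain $O(d^{-1/2})$.

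Take $V=[e_1,\dots,e_d,h_1,\dots,h_d]$ and $i=d+1$. Put $u=h_1-e_1/2$, so that $u_1=0$. Then
$$\mathbb X\mathbb X^T=2GG^T,\qquad \mathbb Y=Gu+\mathbb N,\qquad (B_1,\dots,B_d)^T=G^T\xi,$$
where the noise vector $\mathbb N$ is independent of $G$.

Let $O$ be orthogonal with $Ou=u$. Replacing $G$ by $GO$ preserves the law of the data and leaves $\xi$ unchanged. So the law of $G^T\xi$ is invariant under every such $O$. We may therefore represent it as
$$c_1u+c_2\,\Pi g/|\Pi g| ,$$
where $\Pi$ projects onto $u^\perp$ and $g$ is a standard normal vector independent of $(c_1,c_2)$.

If $c_2=0$, then $B_1=0$, and $X_1$ is selected with conditional probability at most $l/p$. Otherwise the scores are proportional to $g+tu$ for some random $t$, and the first coordinate of this vector is $g_1$. With the convention $\operatorname{sgn}0=1$, every $j\ge2$ satisfying
$$\operatorname{sgn}(t)\operatorname{sgn}(u_j)\,g_j>|g_1|$$
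ranks strictly above $X_1$.

For each of the two possible signs of $t$, the number of indices satisfying this inequality is, given $g_1$, binomial with parameters $d-1$ and $\mathbb P(\mathcal N(0,1)>|g_1|\mid g_1)$. Both counts exceed $l=o(p)$ with probability tending to one. Their laws do not depend on $n$, $\sigma$ or the rule, which proves the uniformity. □
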